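\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Windows of event--related desynchronization in identical Stuart--Landau oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask at which strengths a fixed periodic stimulus can desynchronize identical Stuart--Landau oscillators with global diffusive coupling. We prove that every nonzero waveform made of an integrable part and finitely many kicks per period synchronizes all initial states once it is strong enough. Below that strength the response can be arbitrary, provided that the nonisochronicity satisfies $|c|>\sqrt3$, the number of oscillators is even, and the coupling exceeds an explicit value that synchronizes the unforced population. Up to an arbitrarily small error, one may then prescribe any compact set of positive strengths and any continuous intensity curve on it. A single real trigonometric polynomial supports a stable two--cluster state that follows the curve, and synchronizes all initial states at the other strengths. For $|c|>\sqrt3$ we also find a slightly rougher waveform that desynchronizes at arbitrarily large strengths.
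\end{abstract}

\maketitle

A sensory or motor event often lowers the power of a brain rhythm. This event--related desynchronization (ERD) is attributed to a loss of synchrony among the underlying neurons \cite{Pfurtscheller}. Sheeba, Chandrasekar and Lakshmanan modelled it by diffusively coupled oscillators under a common stimulus \cite{Sheeba09,Sheeba11}. As they raised the strength of the stimulus, the population first split and then reunited, so that the intensity of synchronization had one dip over a finite window of strengths. For Stuart--Landau (SL) oscillators under harmonic forcing they located the window by an approximate two--cluster reduction, drawing on \cite{Daido}. They also reported that ERD occurs for many other forms of stimulus. This raises the question of how much of the picture belongs to the population and how much to the waveform. Must the window close? Is there only one? Which intensity curves are possible?

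Related work answers these questions only in part. The stability diagram of sinusoidally forced phase oscillators is known \cite{Childs}, and desynchronizing inputs have been optimized for neural oscillators \cite{Moehlis}. Strong or slowly varying driving can stabilize an oscillator \cite{Jensen,Newman}. On the other hand, an SL oscillator with large shear has a positive Lyapunov exponent under every sufficiently strong white noise \cite{Baxendale}. In magnetic resonance, Li and Khaneja showed that the rotation produced by a pulse can be given a prescribed dependence on its amplitude \cite{Li}; see \cite{ABS} for nonlinear ensembles. Such ensemble results concern a finite time and a compact parameter range. To determine a set of ERD windows one must control the long--time behavior at all strengths.

In this Letter we do so for the SL model of \cite{Sheeba09} with equal natural frequencies,
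\begin{equation}
\dot z_j=(a+i\omega-\nu|z_j|^2)z_j+A(Z-z_j)+Bg(t),
\label{model}
\end{equation}
for $j=1,\dots,N$. Here $Z=N^{-1}\sum_kz_k$, $N\ge2$, $a>0$, $A\ge0$ and $\nu=1+ic$, and we put $s=|\nu|$. The strength of the event is $B\ge0$. Its waveform $g$ has period $T$. Except in Result III, it consists on $[0,T]$ of an integrable function $g_0$ and finitely many kicks $p_l\delta(t-t_l)$, with the origin of time chosen so that $0<t_l<T$. A kick translates all the $z_j$ by the same amount. The impulse $\int|g|$ includes the terms $|p_l|$.

Let $R=\max_j|z_j|$ and $\Delta=\max_{j,k}|z_j-z_k|$. We say that the population \emph{synchronizes} if $\Delta\to0$ exponentially for every initial state. As in \cite{Sheeba09}, the intensity of a solution is $I=\langle|N^{-1}\sum_je^{i\arg z_j}|\rangle$, where the brackets denote a time average and we set $\arg0=0$. Our findings are the following.

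\smallskip
\noindent\textbf{Result I.} \emph{For every waveform $g\ne0$ there is a $B_*$, independent of $N$, such that the population synchronizes for all $B\ge B_*$. If $c^2>1/3$, the upper and lower limits of $t^{-1}\ln\Delta(t)$ as $t\to\infty$ are both}
\begin{equation}
-2s^{-2/3}\langle|g_0|^{2/3}\rangle B^{2/3}+o(B^{2/3})
\label{rate}
\end{equation}
\emph{as $B\to\infty$, uniformly over solutions with $\Delta(0)>0$.}

\smallskip
\noindent\textbf{Result II.} \emph{Let $|c|>\sqrt3$, $A>(s-1)a$, $T>0$, and let $N$ be even. Take any nonempty compact set $J\subset(0,\infty)$, any continuous $I_*:J\to[0,1]$ and any $\epsilon\in(0,\min J)$. There is a real trigonometric polynomial $g$ of period $T$ such that}

\emph{(i) for every $B\in J$, Eq.~(\ref{model}) has an exponentially stable $T$--periodic solution made of two distinct clusters of equal size, with $|I-I_*(B)|<\epsilon$;}

\emph{(ii) for every $B\ge0$ at distance at least $\epsilon$ from $J$, the population synchronizes.}

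\smallskip
\noindent\textbf{Result III.} \emph{Let $|c|>\sqrt3$. There are a $T$--periodic complex function $u$, H\"older continuous with every exponent below $1$, and strengths $B_n\to\infty$ with the following property. For $g=\dot u$ and each $B=B_n$, an open set of initial states has $\inf_{t\ge0}\Delta(t)>0$. Here Eq.~(\ref{model}) is read as an ordinary differential equation for $z_j-Bu$.}

\smallskip
Thus the final resynchronization is a property of the population, although it can fail just outside our class of waveforms. The single dip is not. Under the hypotheses of Result II, one smooth stimulus acting only on $\mathrm{Re}\,z_j$ can open any finite number of windows, wide or narrow, however strong the coupling is.

We start with two estimates for Eq.~(\ref{model}) with a general force $f$ in place of $Bg$. The coupling cannot increase the largest modulus, so
\begin{equation}
\dot R\le aR-R^3+|f|.
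\label{Rdot}
\end{equation}
The function $\rho(t)=[a/(1-e^{-2at})]^{1/2}$ solves $\dot\rho=a\rho-\rho^3$, and $ax-x^3$ decreases for $x\ge\sqrt a$. Comparison therefore gives, for every initial state,
\begin{equation}
R(t)\le\rho(t)+\int_0^t|f|.
\label{Rbound}
\end{equation}
Next, $d=z_j-z_k$ and $m=(z_j+z_k)/2$ satisfy exactly
\begin{eqnarray}
\dot d&=&(a-A+i\omega-\nu|d|^2/4)\,d+L(m)d,\nonumber\\
L(m)d&=&-\nu(2|m|^2d+m^2\bar d),
\label{diff}
\end{eqnarray}
where the bar denotes complex conjugation. Hence
\begin{equation}
\frac{\mathrm d}{\mathrm dt}\ln|d|\le a-A+(s-2)|m|^2.
\label{logd}
\end{equation}
The linearized form of this bound, and the role of $|c|=\sqrt3$, that is $s=2$, are known from the noisy Hopf normal form \cite{DeVille,Baxendale}.

If $s>2$ and $A>(s-1)a$, Eqs.~(\ref{Rbound}) and (\ref{logd}) show that the unforced population synchronizes. If $s\le2$ and $A>a$, it synchronizes under every force, so the constant $\sqrt3$ in Result II cannot be lowered. In particular, the ERD simulated in \cite{Sheeba11} at $c=1.5$, $A=1.1$, $a=1$ depends on the spread of natural frequencies used there.

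We now turn to Result I. By the \emph{gain} over a time interval we mean the ratio of the final to the initial value of $\Delta$, for a solution with $\Delta>0$. A kick has gain $1$. Motion with $f=0$ will be called free.

\smallskip
\noindent\textbf{(a)} \emph{There is a $K\ge1$, independent of $N$ and of the initial state, such that free motion for a time at most $T$ has gain at most $K$. If a state with $R\le\rho_1$ receives a kick $p$ and then moves freely for a fixed time $\tau\in(0,T]$, the gain tends to $0$ as $|p|\to\infty$, uniformly in the state and in $N$.}

\smallskip
Indeed, one uncoupled oscillator has the flow
\[
\phi_t(z)=e^{(a+i\omega)t}z\,(1+q_t|z|^2)^{-\nu/2},\quad q_t=\frac{e^{2at}-1}{a}.
\]
For $t\le T$ its derivative has norm at most $K_0(1+q_t|z|^2)^{-1/2}$, where $K_0=(1+s)e^{aT}$. Differentiating $\phi_{t-t'}(z_j(t'))$ with respect to $t'$ and using $|Z-z_j|\le\Delta$, we get $|z_j(t)-\phi_t(z_j(0))|\le AK_0\int_0^t\Delta$. If the convex hull of the initial points is at distance $r_0$ from the origin, it follows that
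\[
\Delta(t)\le\frac{K_0\Delta(0)}{(1+q_tr_0^2)^{1/2}}+2AK_0\int_0^t\Delta .
\]
Gronwall's inequality gives $K=K_0e^{2AK_0T}$. After the kick we have $r_0\ge|p|-\rho_1$, and Gronwall's inequality with dominated convergence gives the second assertion.

\smallskip
\noindent\textbf{(b)} \emph{Let waveforms $g_n$ on $[0,T']$ have bounded impulses and kicks only in a fixed finite set $\Sigma$. Suppose that they converge to $g_0\in L^1$, in $L^1$ on every compact set avoiding $\Sigma$. Let $B_n\to\infty$, and take solutions with force $B_ng_n$, arbitrary $N$ and $R(0)=O(B_n)$. Then}
\begin{equation}
\limsup_{n\to\infty}B_n^{-2/3}\ln\frac{\Delta(T')}{\Delta(0)}\le-\kappa\int_0^{T'}|g_0/s|^{2/3},
\label{adiabatic}
\end{equation}
\emph{where $\kappa>0$ depends only on $c$. If $c^2>1/3$, the limit exists and equality holds with $\kappa=2$.}

\smallskip
To prove this, put $\eta=B_n^{-2/3}$, $w_j=B_n^{-1/3}z_j$ and $r=\max_j|w_j|$. Then
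\[
\eta\dot w_j=-\nu|w_j|^2w_j+g_n+O(\eta r).
\]
Integrating Eq.~(\ref{Rdot}) gives $\int r^3\le\eta r(0)+\eta a\int r+\int|g_n|$. As $\eta r(0)=R(0)/B_n$, we obtain $\int r^3\le C$ for large $n$. Here and in the rest of this proof, $C$ is independent of $n$, $j$, $N$ and the number $\xi$ below.

Define $w_*\in L^3$ by $\nu|w_*|^2w_*=g_0$. We first show that $w_j\to w_*$ in $L^2$, uniformly in $j$. Given $\xi\in(0,1)$, choose a step function $b$ with
\[
\int\left(|w_*-b|^3+\bigl|g_0-\nu|b|^2b\bigr|\right)<\xi .
\]
Choose also finitely many disjoint closed intervals that avoid $\Sigma$, on each of which $b$ is constant, and whose complement has measure less than $\xi$. On each of them let
\[
U(w)=\tfrac14|w|^4-|b|^2\,\mathrm{Re}(\bar bw)+|b|^4,\qquad V=U^{1/4}.
\]
By Young's inequality and homogeneity, $V$ lies between two positive absolute multiples of $|w|+|b|$. The gradient $\nabla U=|w|^2w-|b|^2b$ satisfies $|\nabla U|\ge\frac12(|w|^2+|b|^2)|w-b|$, as is seen by taking its scalar product with $w-b$. Thus $V$ is Lipschitz with an absolute constant, and $|\nabla U|^2/V^3\ge|w-b|^3/C$. Since $\mathrm{Re}\,\nu=1$,
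\[
\eta\frac{\mathrm d}{\mathrm dt}V(w_j)\le-\frac{|w_j-b|^3}{C}+C\bigl|g_n-\nu|b|^2b\bigr|+C\eta r .
\]
Within distance $\eta$ of the left end of each interval there is a time at which $r^3\le C/\eta$, and there $\eta V\to0$. Integrate from these times to the right ends and add. The integral of $|w_j-w_*|^3$ over the resulting set is at most $C\xi+o(1)$. The remaining times have measure at most $\xi+o(1)$, so H\"older's inequality yields $\int_0^{T'}|w_j-w_*|^2\le C\xi^{1/3}+o(1)$. This proves the $L^2$ convergence.

Equation (\ref{diff}) now reads $\eta\dot d=[L(w_*)+E]d$, where $\int\|E\|\to0$ uniformly over pairs $j,k$. The real--linear map $L(1)$ has trace $-4$ and determinant $3s^2$, so its eigenvalues are $-2\pm\sqrt{1-3c^2}$. Its flow therefore contracts some Euclidean norm at a rate at least $\kappa>0$. When $c^2>1/3$ the norm can be chosen so that the rate is exactly $2$.

The map $L(b)$ is $|b|^2$ times the conjugate of $L(1)$ by a rotation. On each step of $b$ we measure $d$ in the correspondingly rotated norm. Each of the finitely many changes of norm costs a bounded factor, and $\int\|L(w_*)-L(b)\|\le C\xi^{1/3}$. Therefore
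\[
\eta\ln\frac{|d(T')|}{|d(0)|}\le-\kappa\int|w_*|^2+C\xi^{1/3}+o(1),
\]
with a matching lower bound when $c^2>1/3$. Letting $\xi\to0$ proves (b).

Result I follows quickly. By Eq.~(\ref{Rbound}), $R\le\rho(T)+B\int_0^T|g|$ at every positive multiple of $T$. Apply (b) to one period, with $g_n=g$. The sequences in (b) are arbitrary, so the estimate is uniform over these states and over $N$. For fixed $B$, Eq.~(\ref{diff}) bounds the gain over part of a period from above and below. This gives Eq.~(\ref{rate}), and it gives synchronization for large $B$ when $g_0\ne0$. If $g_0=0$, apply the second part of (a) to the first nonzero kick of the period, before which $R$ is bounded independently of $B$ by Eq.~(\ref{Rbound}). The other free intervals have gain at most $K$ each, so the gain per period again tends to $0$.

For Result II we need a way to compare forces. Give $\mathbb C^N$ the maximum norm and fix a ball $\mathcal B=\{R\le\rho_0\}$. Let two forces have period maps $\Pi,\tilde\Pi$, and solutions $\mathbf z,\tilde{\mathbf z}$ from a common initial state in $\mathcal B$. Their \emph{distance} is
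\[
\|\Pi-\tilde\Pi\|_{C^1(\mathcal B)}+\sup_{\mathcal B}\int_0^T\min(1,|\mathbf z-\tilde{\mathbf z}|).
\]
For forces with a common bound on their impulses, this distance is at most a constant times
\begin{equation}
\int_0^T|u-\tilde u|+|u(T)-\tilde u(T)|,
\label{primitive}
\end{equation}
where $u(t)=\int_0^tf$ and $\tilde u(t)=\int_0^t\tilde f$. To see this, let $\mathbf F$ be the unforced vector field and $\mathbf 1=(1,\dots,1)$. Then $\mathbf y=\mathbf z-u\mathbf 1$ is bounded and solves $\dot{\mathbf y}=\mathbf F(\mathbf y+u\mathbf 1)$. Gronwall's inequality applies to this equation and to its variational equation.

A kick in the waveform moves the population by an amount proportional to $B$. A short burst of kicks can move it by a nonlinear function of $B$. Call a complex polynomial $p(B)$ \emph{attainable} if there is an integer $n$ with the following property. For every real $\lambda$ there is a sequence of bursts, each of at most $n$ real kicks and with durations tending to $0$, whose action at strength $B$ tends to the translation by $\lambda p(B)$. The convergence is in $C^1$, uniformly for bounded $\mathbf z$ and $B$. It is essential that $n$ depends neither on the accuracy nor on the range of $B$.

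\smallskip
\noindent\textbf{(c)} \emph{If $c^2>3/5$, then on any interval $[0,\beta]$ the attainable polynomials are uniformly dense in the continuous complex functions that vanish at $0$.}

\smallskip
We use the saturation method of geometric control \cite{JK}, in the scaling form of \cite{GHM}, together with the idea of generating polynomials in the amplitude \cite{Li}. Bursts can be concatenated, so the attainable polynomials form a real vector space, and it contains $B$. Let $p$ be attainable. Translate by $Hp$, move freely for the time $H^{-3}$, and translate by $-Hp$. The result is the time--one map of $H^{-3}\mathbf F(\mathbf y+Hp\mathbf 1)$. As $H\to\infty$, this field tends to $-\nu|p|^2p\,\mathbf 1$ in $C^1$ on bounded sets. We may replace $p$ by any real multiple, and realize the two translations by bursts after $H$ has been chosen. Hence $\nu|p|^2p$ is attainable, with twice as many kicks.

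Apply this to $p+\lambda q$ and take the coefficient of $\lambda$. We find that $L(p)q$ is attainable whenever $p$ and $q$ are. In particular $\nu B^3$ is attainable, and so are
\begin{eqnarray*}
L(B)^2(\nu B^3)&=&\nu(9-3c^2+4ic)B^7,\\
-L(\nu B^3)B&=&\nu(3+c^2+2ic)B^7.
\end{eqnarray*}
These are independent over $\mathbb R$ because $c(3-5c^2)\ne0$. Since $L(B)=B^2L(1)$ and $L(1)$ is invertible, all complex multiples of $B^7,B^9,\dots$ are attainable. The Weierstrass theorem now gives (c).

Next we construct the desired states with a force that is allowed to depend freely on $B$. From here to the end of the proof we assume the hypotheses of Result II and, without loss of generality, $\epsilon<1$.

\smallskip
\noindent\textbf{(d)} \emph{There are times $0<t_1<\dots<t_k<T$, continuous functions $p_l:J\to\mathbb C$, a ball $\mathcal B$ and a number $\xi_0>0$ with the following property. For $B\in J$, every force within distance $\xi_0$ of $h_B=\sum_lp_l(B)\delta(t-t_l)$ has a solution as described in Result II(i).}

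\smallskip
Let $m=(c+3i)x$ with $x\ge0$. The points $m\pm1$ are nonzero. The angle $\psi$ between them, seen from the origin, is $\pi$ at $x=0$ and otherwise obeys $\cot\psi=[(c^2+9)x^2-1]/(6x)$. Two equal clusters at these points have intensity $\cos(\psi/2)$, which increases strictly from $0$ towards $1$. We can therefore choose $x(B)$ continuously on $J$ so that $\cos(\psi/2)=\min\{I_*(B),1-\epsilon/4\}$.

Consider the planar vector field
\begin{equation}
\Phi(y)=i\chi y-\nu(|y|^2y+2Py+Q\bar y)+G,
\label{Phi}
\end{equation}
where, for a large constant $\Lambda$,
\[
\chi=cs^2\Lambda,\quad P=\frac{s^2\Lambda-1}{2}-|m|^2,\quad Q=-\Lambda\bar\nu-m^2 .
\]
The difference $\Phi(m+1)-\Phi(m-1)$ equals
\[
2[i\chi-\nu(2|m|^2+m^2+1+2P+Q)]=0,
\]
so one value of $G$ makes both points equilibria. The linearization at $m\pm1$ is $v\mapsto\alpha v+\beta\bar v$, with
\[
\alpha=-s^2\Lambda-\nu(1\pm4\,\mathrm{Re}\,m),\quad \beta=s^2\Lambda-\nu(1\pm2m).
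\]
Its trace is $-2s^2\Lambda+O(1)$, and its determinant is
\[
|\alpha|^2-|\beta|^2=4s^2\Lambda[1\pm(3\,\mathrm{Re}\,m-c\,\mathrm{Im}\,m)]+O(1).
\]
By our choice of $m$ the bracket equals $1$. Fix $\Lambda$ so large that both points are linearly stable for all $B\in J$. Since $s>2$, we can also require $P>|Q|>0$, and we can write $Q=|Q|e^{2i\vartheta}$ with $\vartheta$ continuous in $B$.

We realize Eq.~(\ref{Phi}) by averaging. Put $\theta=\epsilon/4$. Let $v(t)$ be a step function of period $T/n$ that takes each of the four values
\[
\pm e^{i\vartheta}\sqrt{(P+|Q|)/\theta},\qquad \pm ie^{i\vartheta}\sqrt{(P-|Q|)/\theta}
\]
during a fraction $\theta/4$ of its period. It vanishes otherwise, in particular near $t=0$, and its jump times do not depend on $B$. Its odd moments vanish, while $\langle|v|^2\rangle=P$ and $\langle v^2\rangle=Q$. Take $\lambda>0$ with $\Omega=\omega-\lambda\chi\in(2\pi/T)\mathbb Z$, and apply the force
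\begin{equation}
\frac{\mathrm d}{\mathrm dt}\bigl(\sqrt\lambda\,e^{i\Omega t}v\bigr)+\lambda^{3/2}Ge^{i\Omega t}.
\label{force}
\end{equation}
The substitution $z_j=\sqrt\lambda\,e^{i\Omega t}(y_j+v)$ gives
\begin{eqnarray*}
\dot y_j&=&-i\Omega y_j+(a+i\omega-\lambda\nu|y_j+v|^2)(y_j+v)\\
&&+A(Y-y_j)+\lambda G,
\end{eqnarray*}
where $Y$ is the mean of the $y_j$. Averaging over $v$ gives
\begin{equation}
\dot y_j=\lambda\Phi(y_j)+ay_j+A(Y-y_j).
\label{averaged}
\end{equation}
By first--order averaging \cite{SVM}, applied also to the variational equation, the solutions and their derivatives with respect to the initial state converge to those of Eq.~(\ref{averaged}) as $n\to\infty$. The convergence is uniform for $t\in[0,T]$, $B\in J$ and bounded initial states.

For large $\lambda$, the implicit function theorem gives a linearly stable equilibrium of Eq.~(\ref{averaged}), continuous in $B$, with half of the $y_j$ near $m+1$ and half near $m-1$. A compact family of linearly stable fixed points persists, with local uniqueness, under $C^1$--small changes of the maps. So for large $n$ the force (\ref{force}) has an exponentially stable periodic solution, and so has every force close enough to it, for a ball $\mathcal B$ containing these fixed points in its interior. By local uniqueness the solution is invariant under permutations within each half. It therefore consists of two distinct clusters.

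The integrand of $I$ lies in $[0,1]$ and is continuous where no $z_j$ vanishes. For $\lambda$ and then $n$ large, it is within $\epsilon/4$ of $\cos(\psi/2)$ whenever $v=0$. The other times have fraction $\epsilon/4$, so $|I-I_*|\le3\epsilon/4$ for the force (\ref{force}). The periodic solution of a nearby force is close to this one in measure, and the same estimate then gives $|I-I_*|<\epsilon$. All of this holds within some distance $2\xi_0$, uniformly on $J$. Finally, replace the primitive of (\ref{force}) by a step function on a fine grid independent of $B$, keeping its values at $0$ and $T$. By Eq.~(\ref{primitive}) the resulting train of kicks $h_B$ is within distance $\xi_0$ of (\ref{force}). This proves (d).

We can now build the waveform. By (c), one waveform can imitate $h_B$ on a bounded range of strengths, but beyond that range the bursts could open unwanted windows. To prevent this we add a weak constant bias, and use the fact that the bound in (a) does not depend on the sizes of the kicks.

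Let $S$ be the set of $B\ge0$ at distance at least $\epsilon$ from $J$. It contains $0$. Extend the $p_l$ continuously to $[0,\infty)$ so that they vanish on $S$. Put $\tau=(T-t_k)/4$ and $t_{k+1}=T-3\tau$, and enlarge $\mathcal B$ so that $\rho_0\ge\rho(\tau)+1$. By Eq.~(\ref{Rbound}), a force with impulse at most $1$ on $[T-\tau,T]$ sends every state into $\mathcal B$ in one period.

For such a force let $\Gamma$ be the supremum of the gain over $\ell$ periods, starting in $\mathcal B$. By Eqs.~(\ref{Rdot}), (\ref{Rbound}) and (\ref{logd}), we can fix $\ell$ so that $\Gamma\le1/4$ for the zero force. If $\Gamma<1$, the population synchronizes. Period maps preserve the set $\Delta=0$, and each $\mathbf z\in\mathcal B$ is within $\Delta$ of the point $z_1\mathbf 1\in\mathcal B$. Hence
\[
|\Gamma-\tilde\Gamma|\le2\|\Pi^\ell-\tilde\Pi^\ell\|_{C^1(\mathcal B)},
\]
so $\Gamma$ is continuous with respect to our distance, uniformly near a compact family of forces.

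The bias is the constant force $\gamma B$ on $[T-2\tau,T-\tau]$, with $\gamma>0$ to be chosen. Let $\mu(x)$ be the supremum of the gain over the time $\tau$ under the constant force $x\ge0$, starting from $R\le\rho(\tau/2)$. It is locally bounded by Eqs.~(\ref{Rdot}) and (\ref{logd}), and it tends to $0$ as $x\to\infty$ by (b). So it is bounded. Suppose that a force consists of the bias and at most $n$ kicks in $(0,T-5\tau/2]$. By (a) and Eq.~(\ref{Rbound}), its gain per period is at most
\begin{equation}
K^{n+2}\mu(\gamma B),
\label{count}
\end{equation}
\emph{whatever the sizes of the kicks}. We proceed in four steps.

First, add to $h_B$ the bias and a kick $p_{k+1}(B)$ at $t_{k+1}$. Take $p_{k+1}$ continuous, zero for $B\le\max J$, and equal to a constant $p_\infty$ for $B\ge\max J+\epsilon$. Just before this kick $R\le\rho(\tau)$. By (a), the gain over the following free interval tends to $0$ as $p_\infty\to\infty$, while the rest of the period has gain at most $K^{k+2}\sup\mu$. Fix $p_\infty$ so that $\Gamma\le1/2$ for all $B\ge\max J+\epsilon$ and all $\gamma$. On the rest of $S$ the force is the bias alone. Fix $\gamma$ so small that $\Gamma\le1/2$ there too, and that the force is within $\xi_0/4$ of $h_B$ on $J$.

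Second, choose $B_1>\max J$ so that (\ref{count}), with $n=k+1$, is at most $1/2$ for $B\ge B_1$. Using (c), replace $p_1,\dots,p_{k+1}$ by attainable polynomials that are close to them on $[0,B_1]$. By Eq.~(\ref{primitive}), we can arrange that on this interval the force moves by less than $\xi_0/4$ and $\Gamma$ changes by less than $1/10$. For $B\ge B_1$ the bound (\ref{count}) applies. So $\Gamma\le6/10$ on all of $S$.

Third, let $n$ be the total number of real kicks needed for these polynomials. Choose $B_2\ge B_1$ so that (\ref{count}), with this $n$, is at most $1/2$ for $B\ge B_2$. Only now do we choose the bursts. They start at the times $t_l$, do not overlap, and last less than $\tau/2$. Take them so short and accurate that on $[0,B_2]$ the force again moves by less than $\xi_0/4$ and $\Gamma$ changes by less than $1/10$. This does not alter $n$. The force now has the form $Bg^\circ$ for a single real waveform $g^\circ$, and $\Gamma\le7/10$ on all of $S$.

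Fourth, let $g_n$ be the Fej\'er means of $g^\circ$. They are real trigonometric polynomials with impulse at most that of $g^\circ$. Away from the kicks they converge in $L^1$ to the integrable part of $g^\circ$, which is nonzero. By (b) and Eq.~(\ref{Rbound}), there are $B_3\ge B_2$ and $n_0$ such that $Bg_n$ synchronizes the population whenever $B\ge B_3$ and $n\ge n_0$. Otherwise a sequence with $B\to\infty$ and $n\to\infty$ would contradict Eq.~(\ref{adiabatic}).

For $B\le B_3$, the quantity (\ref{primitive}) for $Bg_n$ and $Bg^\circ$ tends to $0$ uniformly, and so does the impulse of $Bg_n$ on $[T-\tau,T]$. For large $n$ we thus have $\Gamma\le8/10$ on $S\cap[0,B_3]$, and $Bg_n$ is within $\xi_0$ of $h_B$ on $J$. In view of (d), the waveform $g=g_n$ proves Result II.

It remains to prove Result III. We use the familiar bistability of a driven resonator with nonlinear damping \cite{Lifshitz}. The equilibria of $\Phi_0(y)=icy-\nu|y|^2y+G$, with $G>0$, correspond to the roots $x=|y|^2$ of
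\[
W(x)\equiv x[x^2+c^2(1-x)^2]=G^2 .
\]
The linearization has trace $-4x$ and determinant $W'(x)=3s^2x^2-4c^2x+c^2$. For $c^2>3$ this quadratic has two distinct positive zeros, so a suitable $G$ gives two linearly stable equilibria. Surround them by disjoint ellipses on which $\Phi_0$ points strictly inwards. The ellipses remain trapping under any perturbation of size at most some $\xi>0$. Define
\[
u(t)=\sum_{n\ge1}\frac{H^ne^{i\Omega_nt}}{i\Omega_n},\qquad B_n=\frac{G\lambda_n^{3/2}}{H^n},
\]
where $H>1$, $\lambda_n\ge1$ and $\Omega_n=\omega-c\lambda_n\in(2\pi/T)\mathbb Z$. Let $u_n$ be the sum of the terms after the $n$th, and let $\zeta_n=B_n\lambda_n^{-1/2}\sup|u_n|$. At strength $B_n$ put $z_j=\sqrt{\lambda_n}\,e^{i\Omega_nt}y_j+B_nu_n$. As long as all $y_j$ lie inside the ellipses and $\zeta_n\le1$,
\[
|\lambda_n^{-1}\dot y_j-\Phi_0(y_j)|\le\frac{G}{H-1}+\frac{C}{\lambda_n}+C\zeta_n,
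\]
with $C$ independent of $n$, $H$ and the $\lambda_n$. The three terms come from the lower harmonics, the linear terms and the higher harmonics. Choose $H$ large. Then choose the $\lambda_n$ successively, growing so fast that for every $n$ we have $\zeta_n\le1$, the right side is below $\xi$, and $|\Omega_n|\ge H^{n^2}$. Start with all oscillators inside the ellipses and both ellipses occupied. They remain there, so $\inf\Delta>0$. Also $\sum_nH^n|\Omega_n|^{\alpha-1}<\infty$ for every $\alpha<1$, which gives the H\"older continuity of $u$.

In summary, identical SL oscillators always resynchronize under a sufficiently strong periodic event made of an integrable part and finitely many kicks. Under the hypotheses of Result II, the windows and the intensity curve below that strength can be prescribed to any accuracy. In this model, therefore, the shape of an ERD curve reveals little about the population unless the waveform is known. Our waveforms come from successive limits, and we have not bounded their amplitude or bandwidth. The two--cluster states are locally stable and may coexist with a stable synchronized state, as in the reduction of \cite{Sheeba09}. We make no claim about strengths outside $J$ but within $\epsilon$ of it, about distributed natural frequencies, or about R\"ossler oscillators.

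\end{document}
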